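# Optimal Recycle-Delay Tolerance for Boundary Control of a First-Order Hyperbolic PIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping controllers for the first-order hyperbolic PIDE with recycle, and the neural operators that approximate them, take the recycle delay as an input. We ask how accurately any linear time-invariant controller must know this delay. The answer is governed by one compact operator. When the whole profile is measured, it is the Hankel operator of the backstepping kernel $J$. If its norm is below one, a single controller works for every recycle delay. If its norm is above one, the largest tolerable error around a nominal delay $\tau_0$ is $\delta^*+O(\tau_0^{-2})$, where $\delta^*$ solves an explicit scalar equation. For long delays, the best controllers handle exactly twice the recycle coefficient that the standard small-gain condition allows. More generally, for a compact connected set of recycle gains and delays, the long-delay stabilizability threshold is the value of one weighted $H^\infty$ problem. Its weight is the logarithmic capacity of the uncertainty at each frequency.

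## 1. Introduction

Qi, Zhang and Krstic [1] train DeepONets that turn the coefficients and delays of a hyperbolic partial integro-differential equation (PIDE) with recycle into stabilizing gains. Their theorems allow errors in the gains, but assume that the recycle delay is known exactly.

This paper determines how much of that knowledge is necessary. We find when the delay can be left out of the design altogether, and otherwise how large an error in it the best linear time-invariant (LTI) controller can tolerate.

### 1.1. The wider setting of achievable robustness margins

Optimal gain and phase margins are computed by mapping the complement of the uncertainty set conformally onto a disc [2]. An uncertain delay is harder, because its uncertainty set changes with frequency. For rational plants with an input delay, Middleton and Miller [3] proved upper bounds that are tight for special pole configurations. Lower bounds come from the small-gain theorem and analytic interpolation [4], and Ringh, Karlsson and Lindquist [5] improved them with a frequency-dependent shift.

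Weighted sensitivity minimization with a *known* delay was solved by Foias, Tannenbaum and Zames [6] using Sarason's theorem [7]. Frequency tests for delay-independent stability of a *given* system are also classical [8]. We use ideas from all of these works.

### 1.2. Delay compensation for hyperbolic PIDEs

Backstepping for a single PIDE originates in [9] and was extended to recycle and sensor delays in [10]. Later designs treat spatially varying recycle delays [11] and concurrent input and recycle delays [12], with the delays given. An adaptive scheme for an unknown input delay appears in [13].

Robustness to delay mismatch has been studied for particular control laws. Examples are predictors for systems with state delay [14] and filtered backstepping laws for hyperbolic systems [15]. The latter work also exhibits a factor-of-two penalty at high frequencies for cancelling reflections. These results do not give the limit over all controllers, and to our knowledge no such limit was known for the recycle PIDE.

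### 1.3. Results, contributions, and organization

Our method rests on one observation. A long recycle leaves the controller time to apply filters that would otherwise be noncausal, as in repetitive control [16]. With such filters, a frequency-dependent conformal map can be applied to the closed loop without losing analyticity. Applied in one direction, the map produces a controller. Applied in the other, it bounds what every controller can do.

The main contribution is:

- A sufficient condition and a necessary condition for one LTI controller to stabilize an interval of recycle delays. They involve the same operator norm and differ by an explicit factor $1+O(\tau_0^{-2})$ (Theorem 2).

The further contributions are:

- The threshold for delay-independent control, the optimal tolerance above that threshold, and the size of the smallest gain-scheduling table (Theorem 3).
- The exact loss incurred by designs that cancel the nominal recycle (Proposition 1).
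- The long-delay threshold for any compact connected set of recycle gains and delays (Theorem 4).

Section 2 reduces the PIDE to a convolution equation and describes its closed loops. Section 3 proves the results, and Section 4 works out an example.

**Notation.** Let $\mathcal T_1=\{0\le s\le q\le 1\}$. A hat denotes the Laplace transform. The space $H^\infty$ consists of the bounded analytic functions on $\operatorname{Re}\lambda>0$ that are real on the positive axis. We identify them with their boundary values at $\lambda=i\omega$. For functions, $\|\cdot\|$ is the supremum norm, and for operators it is the operator norm. For $\Psi\in H^\infty$, $\|\Psi\|_d$ is the norm on $L^2(0,d)$ of the causal system with transfer function $\Psi$.

The set $\mathcal F$ consists of the transforms of real, integrable, compactly supported functions on $[0,\infty)$. We put $L^1_P=L^1(\mathbb R,d\omega/(1+\omega^2))$. A bounded function $u(\omega)$ has *type* $\sigma$ if its Fourier transform is supported in $[-\sigma,\sigma]$. If $u$ is also real and even, then $e^{-\lambda\sigma}u\in H^\infty$.

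## 2. Backstepping Reduction of a PIDE with Uncertain Recycle

The plant is

$$x_t(s,t)=-x_s(s,t)+c(s)\xi(t)+\int_s^1 f(s,q)x(q,t)\,dq,\qquad x(0,t)=U(t),\tag{1}$$

$$Y(t)=x(1,t),\qquad \xi(t)=g\,Y(t-\tau).\tag{2}$$

The recycle delay $\tau>0$ is constant but uncertain. The recycle gain is $g=1$, as in [1], except in Section 3.4.

**Assumption 1.** The coefficients $f\in C^1(\mathcal T_1)$ and $c\in C^1[0,1]$ are known, and $c\not\equiv0$.

**Assumption 2.** The recycle line carries no sensor. The controller may store past data, and receives one of the following:

- **(P)** the profile $x(\cdot,t)$, in which case we set $d=1$;
- **(O)** the output $Y(t-h)$ with known $h\ge0$, in which case we set $d=1+h$.

### 2.1. Reduction to a convolution equation

Let $K$ satisfy

$$K_s+K_q=f(s,q)-\int_s^qK(s,r)f(r,q)\,dr.\tag{3}$$

The invertible transformation $z=x-\int_s^1K(s,q)x(q,t)\,dq$ gives $z(1,t)=Y(t)$ and

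$$z_t=-z_s+K(s,1)Y+\Big(c(s)-\int_s^1K(s,q)c(q)\,dq\Big)\xi.\tag{4}$$

The calculation is in the Appendix. We use two solutions of (3), both standard [9, 10].

The first, $K^c$, satisfies $K^c(s,1)=0$. It defines

$$J(s)=\int_s^1K^c(s,q)c(q)\,dq-c(s),$$

which is the kernel $J$ of [1] for every delay $\tau\ge1$. For a nominal delay $\tau_0\ge 1$, the backstepping law of [1, 10], implemented with stored outlet values, is

$$U(t)=\int_0^1K^c(0,q)x(q,t)\,dq+\int_0^1J(r)Y(t-\tau_0+r)\,dr.\tag{5}$$

The second solution, $K^o$, satisfies $K^o(0,q)=0$, so that $z(0,t)=U(t)$. With this kernel, write the coefficients of $Y$ and $\xi$ in (4) as $a(1-s)$ and $b(1-s)$, and extend $a,b$ by zero outside $[0,1]$. Note that $b\not\equiv0$. Up to initial terms that vanish for $t>1$,

$$z(s,t)=U(t-s)+\int_0^s\big[a(1-s+r)Y(t-r)+b(1-s+r)\xi(t-r)\big]dr.\tag{6}$$

Setting $s=1$ gives an integral delay equation of the kind studied in [17]:

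$$p\hat Y=e^{-\lambda}\hat U+\hat b\,\hat\xi,\qquad p=1-\hat a.\tag{7}$$

Let $R\in1+\mathcal F$ be one plus the transform of the resolvent kernel of $a$, cut off at time $d$. Then $pR\in1+e^{-\lambda d}\mathcal F$.

### 2.2. Controllers and their closed loops

In case (O), an *LTI controller* is a relation $A\hat U=B_1e^{-\lambda h}\hat Y$ with $A,B_1\in H^\infty$. In case (P), it is a relation $A\hat U=\mathbf B(\lambda)\hat x(\cdot,\lambda)$, where $\mathbf B$ is bounded and analytic with values in the dual of $C[0,1]$, and is real for real $\lambda$. By (6), both take the form

$$A\hat U=e^{-\lambda(d-1)}(B_1\hat Y+B_2\hat\xi),\qquad A,B_1,B_2\in H^\infty.\tag{8}$$

In case (O), $B_2=0$. In case (P), $B_2(i\omega)\to0$ as $|\omega|\to\infty$, by the Riemann–Lebesgue lemma. The determinant of (2), (7), (8) is

$$\chi=M-ge^{-\lambda\tau}N,\qquad M=Ap-e^{-\lambda d}B_1,\qquad N=A\hat b+e^{-\lambda d}B_2.$$

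The controller *stabilizes* the plant $(g,\tau)$ if $1/\chi\in H^\infty$. In case (O) this is the usual internal stability, and it covers every stabilizing controller in the quotient field of $H^\infty$ [18].

The controllers that we construct have *finite memory*:

$$U(t)=\int_0^m\Big[\beta_0(r)U(t-r)+\beta_1(r)Y(t-d+1-r)+\int_0^1\beta_2(s,r)x(s,t-r)\,ds\Big]dr.\tag{9}$$

Here $\beta_0,\beta_1$ are integrable, $\beta_2$ is bounded, and $\beta_2=0$ in case (O). Exponential stability refers to the $L^2$ norms of the profile, the recycle line and the stored histories.

Put $D=1$ in case (P) and $D=\hat b$ in case (O), and define

$$\mathcal G=\{\hat bR+e^{-\lambda d}DQ:\ Q\in H^\infty\}.$$

Let $\mathcal G_f$ be the subset with $Q\in\mathcal F$. Multiplication by $1+e^{-\lambda d}H^\infty$ preserves $\mathcal G$, and multiplication by $1+e^{-\lambda d}\mathcal F$ preserves $\mathcal G_f$.

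**Lemma 1** (Achievable closed loops).

(a) Suppose an LTI controller stabilizes $(1,\tau_0)$, where $\tau_0\ge d$. Up to a fixed invertible factor, its determinant for the plant $(g,\tau_0+\theta)$ is

$$\chi=1+(1-ge^{-\lambda\theta})T,\qquad T=e^{-\lambda\tau_0}N,\quad N\in\mathcal G.\tag{10}$$

This function depends continuously on $(g,\theta)$ in the $H^\infty$ norm.

(b) Let $M\in1+e^{-\lambda d}\mathcal F$ and $N\in\mathcal G_f$. Suppose $|M-ge^{-\lambda\tau}N|\ge\mu>0$ on the right half-plane for a set of plants on which $g$ is bounded. Then one controller (9) exponentially stabilizes each of these plants.

*Proof.* (a) Divide (8) by the nominal determinant, so that $M-e^{-\lambda\tau_0}N=1$. This gives the formula for $\chi$. It also gives $Ap\in1+e^{-\lambda d}H^\infty$. Multiplying by $R$ yields $A\in R+e^{-\lambda d}H^\infty$, so $N\in\mathcal G$. Continuity follows from $N(i\omega)\to0$.

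(b) Write $N=\hat bR+e^{-\lambda d}DQ$. After a small perturbation and halving $\mu$, we may assume that the kernel of $Q$ lies in $C_c^\infty(0,\infty)$. In case (O), take $A=R+e^{-\lambda d}Q$. In case (P), take $A=R$ and $B_2=Q$. In both cases take $B_1=e^{\lambda d}(Ap-M)\in\mathcal F$. These choices produce $M$ and $N$.

In case (P) we must eliminate the unmeasured signal $\xi$. Choose $\phi\in C_c^\infty(0,1)$ with $\langle\phi,b(1-\cdot)\rangle=1$. By (4),

$$\xi=\tfrac{d}{dt}\langle\phi,z\rangle-\langle\phi',z\rangle-\langle\phi,a(1-\cdot)\rangle Y.$$

Moving the derivative onto the kernel of $Q$ gives the form (9).

Finally, $\chi\in1+\mathcal F$ is entire, tends to $1$ at infinity in $\operatorname{Re}\lambda\ge-1$, and has no zeros in $\operatorname{Re}\lambda\ge0$. Hence $1/\chi$ is bounded on $\operatorname{Re}\lambda\ge-\eta$ for some $\eta>0$. Initial data add compactly supported $L^2$ forcing terms to (7) and (8). By Cramer's rule and the Paley–Wiener theorem, $e^{\eta t}U$ and $e^{\eta t}Y$ lie in $L^2$, with norms bounded by a constant times the norm of the data. Formula (6) then gives exponential decay of the profile. ∎

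We will repeatedly use the following homotopy principle.

**(H)** *Let $\chi_t$, $0\le t\le1$, be a continuous path in $H^\infty$ with $\chi_0=1$. If every $\chi_t$ satisfies $|\chi_t|\ge\mu>0$ almost everywhere on the axis, then the same bound holds in the half-plane.*

Indeed, whenever $\chi_t$ is invertible, its inverse has norm at most $1/\mu$. Invertibility therefore propagates along the path in steps of fixed length.

## 3. Stabilization under an Uncertain Recycle

We start by recalling the interpolation theorem on which the formulas rest.

**Theorem 1** (Sarason [7]). For $\Psi\in H^\infty$ and $d>0$,

$$\min_{X\in H^\infty}\|\Psi+e^{-\lambda d}X\|=\|\Psi\|_d.$$

**Definition 1.** A *weight* is a bounded even function $k\ge0$ with $\ln k\in L^1_P$. Its outer function is

$$W_k(\lambda)=\exp\Big(\frac2\pi\int_0^\infty\frac{\lambda\ln k(\omega)}{\lambda^2+\omega^2}\,d\omega\Big),$$

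and its *cost* is $\gamma[k]=\inf_{G\in\mathcal G}\|kG\|$. In particular, we write

$$k_\delta(\omega)=\sin\min\Big\{\frac{|\omega|\delta}2,\frac\pi2\Big\},\qquad\gamma(\delta)=\gamma[k_\delta],\qquad\gamma_\infty=\gamma[1].$$

**Definition 2.** Let $D=D_iD_o$ be the inner–outer factorization, and put $\Phi=\hat bR/D_i$. The *recycle operator* $\mathcal V$ is the causal operator on $L^2(0,d)$ with transfer function $\Phi$.

The operator $\mathcal V$ is compact because $\Phi\in H^2$. It is nonzero because $R$ acts invertibly on $L^2(0,d)$ and $\hat b/D_i$ is not divisible by $e^{-\lambda d}$.

In case (P), $\mathcal V\xi$ is the outlet response on $0\le t\le1$ to a free input $\xi$, starting from rest. Computing this response from (4) with $K=K^c$ gives

$$(\mathcal V\xi)(1-s)=-\int_0^{1-s}J(s+r)\xi(r)\,dr.$$

Thus, up to sign and reflection, $\mathcal V$ is the Hankel operator of the backstepping kernel $J$.

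### 3.1. Evaluation of the cost and approximation of the weight

**Lemma 2** (Formula for the cost). Every weight satisfies $\gamma[k]\ge\|W_k\Phi\|_d$. If $k$ is continuous, equality holds, and the infimum defining $\gamma[k]$ may be restricted to $\mathcal G_f$.

*Proof.* Put $\Psi=W_k\Phi$ and $O=W_kD_o$. If $G\in\mathcal G$ has parameter $Q$, then $k|G|=|\Psi+e^{-\lambda d}OQ|$ on the axis. Theorem 1 gives the inequality.

Let $k$ be continuous. Then $|\Psi|$ and $|O|$ are continuous, $|\Psi|\le C|O|$, and $|\Psi|$ vanishes at infinity. Take a minimizer $X$ in Theorem 1. Let $O_n$ be outer with modulus $\max\{|O|,1/n\}$ and with the sign of $O$ on the positive axis. Put $I_n=O/O_n$, so that $\|I_n\|\le1$. The choice $Q=X/O_n$ gives

$$\|kG\|=\|I_n(\Psi+e^{-\lambda d}X)+(1-I_n)\Psi\|\le\|\Psi\|_d+\|(1-I_n)\Psi\|.$$

For $\epsilon>0$ and large $n$, $\ln|I_n|$ vanishes on a fixed neighborhood of the compact set $\{|\Psi|\ge\epsilon\}$. It also tends to zero in $L^1_P$. By the outer function formula, $I_n\to1$ uniformly on that set. Hence $\|(1-I_n)\Psi\|\to0$, which proves equality.

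To pass from $\mathcal G$ to $\mathcal G_f$, we modify $Q$ three times. Each step increases $\|kG\|$ by an arbitrarily small amount.

First, replace $Q$ by $nQ/(\lambda+n)$. This replaces $G$ by $\frac n{\lambda+n}G+\frac\lambda{\lambda+n}\hat bR$, and the last term tends uniformly to zero. Now $Q\in H^2$, and $G$ vanishes at infinity in the half-plane.

Second, replace $Q$ by $Q(\cdot+\epsilon)$. The resulting function differs from $G(\cdot+\epsilon)$ by $o(1)$ uniformly. The Poisson formula and the continuity of $k$ give $k(\omega)|G(\epsilon+i\omega)|\le\|kG\|+o(1)$ uniformly on compact sets of frequencies. This suffices because $G$ vanishes at infinity.

Third, truncate the kernel of $Q$, which is now integrable. ∎

Since $\lambda/(\lambda^2+\omega^2)$ is the transform of $\cos\omega t$, Lemma 2 yields

$$\gamma_\infty=\|\mathcal V\|,\qquad\gamma(\delta)=\|e^{-\Lambda_\delta}\mathcal V\|,\tag{11}$$

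where $\Lambda_\delta$ is causal convolution on $L^2(0,d)$ with

$$\ell_\delta(t)=-\frac2\pi\int_0^{\pi/\delta}\cos(\omega t)\,\ln\sin\frac{\omega\delta}2\,d\omega.$$

**Lemma 3** (Growth of the cost). The function $\gamma(\delta)$ is continuous on $(0,\infty)$ and increases from $0$ to $\gamma_\infty$. On each compact subinterval there is $c_0>0$ such that $\gamma(\delta')-\gamma(\delta)\ge c_0(\delta'-\delta)$ for $\delta<\delta'$.

*Proof.* Monotonicity and continuity follow from $k_\delta\le k_{\delta'}\le(\delta'/\delta)k_\delta$. The two limits follow from $\gamma(\delta)\le\|k_\delta\hat bR\|$ and $|\ell_\delta|\le2\ln2/\delta$. By (11), $\gamma(\delta)>0$.

Let $\phi$ be a unit vector at which $e^{-\Lambda_\delta}\mathcal V$ attains its norm. Put $\psi=e^{-\Lambda_{\delta'}}\mathcal V\phi$, extended by zero. For $\delta,\delta'$ in a compact interval, there are $c_1,\omega_0>0$ such that $(k_\delta/k_{\delta'})^2\le1-c_1(\delta'-\delta)$ for $0<|\omega|\le\omega_0$. Plancherel's theorem gives

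$$\gamma(\delta)^2\le\frac1{2\pi}\int\frac{k_\delta^2}{k_{\delta'}^2}|\hat\psi|^2d\omega\le\gamma(\delta')^2-\frac{c_1(\delta'-\delta)}{2\pi}\int_{-\omega_0}^{\omega_0}|\hat\psi|^2d\omega.$$

The vectors $\psi$ form a precompact subset of $L^2(0,d)$ that is bounded away from zero. Transforms of elements of $L^2(0,d)$ are entire, so the last integral has a positive lower bound. ∎

The next lemma replaces $k_\delta^2$ by a filter with finite look-ahead. It uses Bohman's kernel [19].

**Lemma 4** (Approximation of the weight). Suppose $\varepsilon=\pi^2\delta^2/(2\sigma^2)<1$. There is an even function $\kappa$ of type $\sigma$ with

$$(1-\varepsilon)^2k_\delta^2\le\kappa\le k_\delta^2.$$

Moreover, $1-\kappa$ is the Fourier transform of a real continuous function supported in $[-\sigma,\sigma]$.

*Proof.* Let $\mathsf s$ be the odd function equal to $\sin\min\{u,\pi/2\}$ for $u\ge0$. We claim that for $u,v\ge0$,

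$$(1-v^2/2)\,\mathsf s(u)\le\tfrac12[\mathsf s(u+v)+\mathsf s(u-v)]\le\mathsf s(u).\tag{12}$$

For $v\le u$, the upper bound is concavity. For $v>u$, subadditivity gives $\mathsf s(v+u)-\mathsf s(v-u)\le\mathsf s(2u)\le2\mathsf s(u)$.

The middle term of (12) is nonnegative, which proves the lower bound for $v\ge\pi/2$. For $u,v\le\pi/2$, it is at least $\sin u\cos v$, because $\mathsf s\ge\sin$ on $[-\pi/2,\infty)$. Monotonicity in $u$ covers $u>\pi/2$.

Let $\varphi_\sigma$ be the probability density proportional to

$$\Big|\int_{-\sigma/4}^{\sigma/4}\cos(2\pi t/\sigma)e^{-i\omega t}dt\Big|^2.$$

It is even and has type $\sigma/2$. By Plancherel's theorem, its variance is $4\pi^2/\sigma^2$. Define

$$\kappa(\omega)=\Big(\int\mathsf s\big(\delta(\omega-v)/2\big)\varphi_\sigma(v)\,dv\Big)^2.$$

Averaging (12) gives the two bounds. The function $1-\kappa$ has type $\sigma$, and it is integrable because $\varphi_\sigma$ has a finite first moment. This proves the last assertion. ∎

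### 3.2. Stabilization on an interval of recycle delays

**Theorem 2.** Let $\tau_0>d$ and $\delta>0$, and suppose that

$$\varepsilon=\frac{\pi^2\delta^2}{2(\tau_0-d)^2}<1.$$

(i) If $\gamma(\delta)<1-\varepsilon$, one controller (9) exponentially stabilizes the plant for all $\tau\in[\tau_0-\delta,\tau_0+\delta]$.

(ii) If $\gamma(\delta)>1/(1-\varepsilon)$, no LTI controller stabilizes the plant for all these $\tau$.

*Proof.* Take $\kappa$ from Lemma 4 with $\sigma=\tau_0-d$. Write $\tau=\tau_0+\theta$.

(i) By Lemma 2, there are $G\in\mathcal G_f$ and $r<1$ with $\|k_\delta G\|\le r(1-\varepsilon)$. Put $\kappa_+=\kappa/(1-\varepsilon)^2$ and $F=e^{-\lambda\tau_0}G$. On the axis, $\kappa_+\ge k_\delta^2$ and $\sqrt{\kappa_+}\,|F|\le r$. Choose

$$M=1+F,\qquad N=G(1+\kappa_+F).\tag{13}$$

Since $\kappa_+F\in e^{-\lambda d}\mathcal F$, this pair has the form required in Lemma 1(b). With $\zeta=ie^{-i\omega\theta/2}F$, the determinant on the axis is

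$$\chi=1+(1-e^{-i\omega\theta})F-e^{-i\omega\theta}\kappa_+F^2=1+2\sin(\omega\theta/2)\,\zeta+\kappa_+\zeta^2.$$

For $|\theta|\le\delta$ we have $\sin^2(\omega\theta/2)\le\kappa_+$. Therefore $\chi=(1+\nu\zeta)(1+\bar\nu\zeta)$ for some $\nu$ with $|\nu|^2=\kappa_+$, and so $|\chi|\ge(1-r)^2$.

The same bound holds with $F$ replaced by $tF$, for $0\le t\le1$. By (H), it holds in the half-plane. Lemma 1(b) supplies the controller.

(ii) Suppose one controller stabilizes the whole interval. We will construct $G\in\mathcal G$ with $\kappa|G|^2\le1$ on the axis. This gives $(1-\varepsilon)\gamma(\delta)\le1$, as required. The construction has three steps.

First, denote the determinants (10) by $\chi_\theta$. By continuity and compactness, $|\chi_\theta|\ge\mu>0$ for $|\theta|\le\delta$. For almost every $\omega$ this bound holds for all these $\theta$ at once, and

$$\chi_\theta\,\chi_{-\theta}=1+4\sin^2(\omega\theta/2)\,T(1+T).$$

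As $\theta$ runs over $[0,\delta]$, the factor $\sin^2(\omega\theta/2)$ takes every value in $[0,k_\delta^2]$. Hence the function

$$Z=4\kappa T(1+T)\in e^{-\lambda d}H^\infty$$

satisfies $|1+tZ|\ge\mu^2$ on the axis for $0\le t\le1$.

Second, (H) shows that $1+tZ$ has no zeros in the half-plane for any such $t$. Thus $1+Z$ omits $(-\infty,0]$. Its principal square root $S$ belongs to $H^\infty$ and has positive real part. Define

$$G=\frac{2N}{1+S}=N\Big(1-\frac Z{(1+S)^2}\Big).$$

The last factor lies in $1+e^{-\lambda d}H^\infty$, so $G\in\mathcal G$.

Third, we estimate $G$ on the axis. Put $X=1+2T$, so that $S^2=1-\kappa+\kappa X^2$. Since $0\le\kappa\le1$,

$$|S|^2\ge\kappa|X|^2-(1-\kappa),\qquad 2(\operatorname{Re}S)^2=|S|^2+\operatorname{Re}S^2\ge2\kappa(\operatorname{Re}X)^2.$$

In particular, $\operatorname{Re}S\ge\kappa|\operatorname{Re}X|$. It follows that

$$|1+S|^2\ge\kappa\big(1+|X|^2+2|\operatorname{Re}X|\big)\ge\kappa|X-1|^2=4\kappa|N|^2.$$

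This is the inequality $\kappa|G|^2\le1$. ∎

**Remark 1.** The gap between (i) and (ii) closes as $\tau_0\to\infty$. It also closes for fixed $\tau_0>d$ as $\delta\to0$, which is the regime of strong recycle.

### 3.3. Delay-independent stabilization and the optimal tolerance

Let $\delta_{\max}(\tau_0)$ be the supremum of the $\delta<\tau_0$ for which one LTI controller stabilizes $[\tau_0-\delta,\tau_0+\delta]$. Let $n(\bar\tau)$ be the least number of intervals that cover $[d,\bar\tau]$, each stabilized by one LTI controller.

**Theorem 3.**

(i) If $\|\mathcal V\|<1$, one controller (9) exponentially stabilizes the plant for every $\tau>0$.

(ii) If $\|\mathcal V\|=1$, then $\delta_{\max}(\tau_0)\to\infty$ as $\tau_0\to\infty$.

(iii) If $\|\mathcal V\|>1$, the equation $\|e^{-\Lambda_\delta}\mathcal V\|=1$ has a unique root $\delta^*$. As $\tau_0,\bar\tau\to\infty$,

$$\delta_{\max}(\tau_0)=\delta^*+O(\tau_0^{-2}),\qquad n(\bar\tau)=\frac{\bar\tau}{2\delta^*}+O(1).$$

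*Proof.* For (i), Lemma 2 gives $G\in\mathcal G_f$ with $\|G\|<1$. Apply Lemma 1(b) with $M=1$ and $N=G$.

For (ii), Lemma 3 gives $\gamma(\delta)<1$ for every $\delta$, so Theorem 2(i) applies once $\tau_0$ is large.

For (iii), Lemma 3 gives the unique root. It also shows that, for a sufficiently large constant $C$ and all large $\tau_0$, Theorem 2(i) applies at $\delta^*-C\tau_0^{-2}$ and Theorem 2(ii) applies at $\delta^*+C\tau_0^{-2}$. This proves the first formula.

For the second formula, take $C'$ large and define $\tau^\pm_{j+1}=\tau^\pm_j+2\delta^*\pm C'(\tau_j^\pm)^{-2}$, starting from a large $\tau_1$. The corrections are summable, so $\tau_j^\pm=2\delta^*j+O(1)$. Each interval $[\tau_j^-,\tau_{j+1}^-]$ can be stabilized, while no stabilizable interval contains two of the points $\tau_j^+$.

It remains to cover $[d,\tau_1]$. The choice $N=\hat bR$, $M=1+e^{-\lambda\tau_0}N$ stabilizes a neighborhood of each $\tau_0\ge d$, so finitely many intervals suffice. ∎

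**Remark 2.** Once its inputs are fixed, a neural operator for the gains produces an LTI controller. Part (iii) therefore limits the tolerable error in the delay input, whatever the size or training of the network.

Next we compare (13) with designs that cancel the nominal recycle. By a *cancelling design* we mean a family of controllers, indexed by $\tau_0$, whose loops have the form (10) with one fixed $N\in\mathcal G_f$. Backstepping is an example. Under (5), equation (4) gives

$$Y(t)=\int_0^1J(r)\big[Y(t-1-\tau_0+r)-Y(t-1-\tau+r)\big]dr,$$

so $N$ is the transform of $-J(1-\cdot)$.

**Proposition 1.** A cancelling design stabilizes $[\tau_0-\delta,\tau_0+\delta]$ for all large $\tau_0$ if $2\|k_\delta N\|<1$. It fails to do so for all large $\tau_0$ if $2\|k_\delta N\|>1$. The threshold for the best cancelling design is therefore $\gamma(\delta)=1/2$.

*Proof.* We have $\max_{|\theta|\le\delta}|1-e^{-i\omega\theta}|=2k_\delta(\omega)$. The first claim is thus the small-gain condition used in [4, 5].

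For the second, choose $\theta$ and $\omega$ so that the entire function $H=(e^{-\lambda\theta}-1)N$ satisfies $|H|>1$ on a small closed disc about $i\omega$. Let $j$ be an integer nearest to $\omega\tau_0/(2\pi)$. For large $\tau_0$, the map $\lambda\mapsto(\log H(\lambda)+2\pi ij)/\tau_0$ is a contraction of the disc. Its fixed point has positive real part and is a zero of $\chi=1-e^{-\lambda\tau_0}H$.

The last claim follows from Lemmas 1(b) and 2. ∎

The cost is homogeneous of degree one in $c$. So for every $\delta$, the single term $\kappa_+FG$ in (13) doubles the admissible recycle coefficient in the long-delay limit. By Theorem 2(ii), no LTI controller does better.

### 3.4. Joint uncertainty in the recycle gain and delay

The weight $k_\delta(\omega)$ is the logarithmic capacity of the arc $\{e^{-i\omega\theta}:|\theta|\le\delta\}$. We now show that capacity is the correct weight in general.

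Let $E\subset(0,\infty)\times\mathbb R$ be a compact connected set that contains $(1,0)$ and at least one other point. Put

$$E_\omega=\{ge^{-i\omega\theta}:(g,\theta)\in E\},\qquad\rho(\omega)=\operatorname{cap}E_\omega.$$

**Theorem 4.** The function $\rho$ is a continuous weight, so $\gamma[\rho]=\|W_\rho\Phi\|_d$. Consider the plants $(g,\tau_0+\theta)$ with $(g,\theta)\in E$.

(i) If $\gamma[\rho]<1$, then for all large $\tau_0$ one controller (9) exponentially stabilizes all of them.

(ii) If $\gamma[\rho]>1$, then for all large $\tau_0$ no LTI controller stabilizes all of them.

We use two sets of classical facts about a compact connected set $\Gamma\subset\mathbb C$ with more than one point [20, 21].

- **(F1)** There is a conformal map $w+\sum_{j\ge0}\alpha_jw^{-j}$ from $|w|>\operatorname{cap}\Gamma$ onto the unbounded component of $\mathbb C\setminus\Gamma$. It satisfies $|\alpha_j|\le(\operatorname{cap}\Gamma)^{j+1}$ for $j\ge1$, and $\Gamma$ lies within $2\operatorname{cap}\Gamma$ of $\alpha_0$. By Carathéodory's kernel theorem, the capacity and the coefficients are continuous in the Hausdorff metric. The bounds extend this continuity to one-point sets, for which the map is $w+\alpha_0$.
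- **(F2)** Every probability measure $\nu$ on $\Gamma$ satisfies $\sup_w\int\ln|w-w'|^{-1}d\nu(w')\ge-\ln\operatorname{cap}\Gamma$. The equilibrium measure attains equality (Frostman). It gives mass at most $C_\Gamma r^{1/2}$ to each disc of radius $r$ (Beurling).

*Proof of Theorem 4.* We first represent $\rho$ by potentials, then construct the controller, and finally prove the converse.

*Step 1: potentials.* Call a probability measure $\nu$ on $E$ *admissible* if it gives mass at most $C_\nu r^{1/2}$ to each disc of radius $r$. Define the even function

$$v_\nu(\omega)=\sup_{w\in\mathbb C}\int_E\ln|w-ge^{-i\omega\theta}|^{-1}\,d\nu(g,\theta).$$

For $\omega\ne0$, consider the map $(g,\theta)\mapsto ge^{-i\omega\theta}$ on $E$. The preimage of a disc of radius $r$ is covered by $C(1+|\omega|)$ discs of radius $Cr(1+1/|\omega|)$. Its $\nu$-mass is therefore at most $C(|\omega|+1/|\omega|)r^{1/2}$.

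Consequently, truncating the logarithmic kernel at distance $r$ changes the integral by at most $C(|\omega|+1/|\omega|)r^{1/2}$. The truncated kernel is Lipschitz, so $v_\nu$ is continuous for $\omega\ne0$. Taking $r=(|\omega|+1/|\omega|)^{-2}$ and using (F2), we get

$$-\ln\rho(\omega)\le v_\nu(\omega)\le C+2\ln(|\omega|+1/|\omega|).\tag{14}$$

By (F1), $\rho$ is continuous. It is also bounded and even, so (14) shows that it is a weight.

Fix $\omega\ne0$. The map above is Lipschitz and locally injective. Hence $E_\omega$ has more than one point, and by (F2) any Borel lift to $E$ of its equilibrium measure is admissible. This lift attains the lower bound in (14) at $\omega$. Thus $-\ln\rho=\inf_\nu v_\nu$ for $\omega\ne0$.

An infimum of continuous functions on $\mathbb R\setminus\{0\}$ equals the infimum of a countable subfamily. By dominated convergence, there are admissible measures $\nu_j$, with potentials $v_j=v_{\nu_j}$, such that

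$$\min_{j\le n}v_j\to-\ln\rho\quad\text{in }L^1_P.\tag{15}$$

*Step 2: proof of (i).* Choose $G\in\mathcal G_f$ with $\|\rho G\|<1$. Let $\alpha_j(\omega)$ be the coefficients in (F1) for $E_\omega$. For $(g,\theta)\in E$ and $|\zeta|\le|G(i\omega)|$, consider

$$1+\sum_{j\ge0}\alpha_j(\omega)\zeta^{j+1}-ge^{-i\omega\theta}\zeta.\tag{16}$$

The series converges uniformly. The expression never vanishes: it equals $1$ at $\zeta=0$, and otherwise the conformal map sends $1/\zeta$ outside $E_\omega$. It tends uniformly to $1$ as $|\omega|\to\infty$. Its modulus is therefore at least some $2\mu>0$.

Truncate the series to $j<n$. Replace each $\alpha_j$ by the Fourier transform $\tilde\alpha_j$ of a real function in $C_c^\infty(\mathbb R)$, with $\|(\alpha_j-\tilde\alpha_j)G^{j+1}\|$ small. This is possible because $\alpha_j$ is bounded and continuous, $\alpha_j(-\omega)=\overline{\alpha_j(\omega)}$, and $G$ vanishes at infinity. We make these choices independently of $\tau_0$, keeping the modulus of (16) at least $\mu$.

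Put $F=e^{-\lambda\tau_0}G$ and

$$M=1+\sum_{j<n}\tilde\alpha_jF^{j+1},\qquad N=G.$$

For large $\tau_0$ we have $M\in1+e^{-\lambda d}\mathcal F$. Taking $\zeta=tF$ and applying (H) gives $|\chi|\ge\mu$ in the half-plane. Lemma 1(b) completes the proof of (i).

*Step 3: proof of (ii).* Suppose the family can be stabilized for arbitrarily large $\tau_0$. For such a $\tau_0$, let $\chi_{g,\theta}$ be the determinants (10). Put $\delta=\max_E|\theta|$ and $\mathcal I=e^{-\lambda(\tau_0-\delta)}H^\infty$.

The functions $\chi_{g,\theta}$ form a continuous family of invertible elements of $1+\mathcal I$, with $\chi_{1,0}=1$. The quotient of two nearby members has a logarithm in $\mathcal I$, given by the power series. Since $E$ is connected, $\chi_{g,\theta}=\exp L_{g,\theta}$ with $L_{g,\theta}\in\mathcal I$. This logarithm is unique, because $\mathcal I$ contains no nonzero constant. It is therefore continuous in $(g,\theta)$.

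Fix $n$. Partition $\mathbb R\setminus\{0\}$ into symmetric Borel sets $\Omega_1,\dots,\Omega_n$ such that $v_j=\min_{i\le n}v_i$ on $\Omega_j$. With $\sigma=\tau_0-\delta-d$ and $\varphi_\sigma$ as in Lemma 4, put $u_j=\mathbf 1_{\Omega_j}*\varphi_\sigma$. These functions are nonnegative and even, have type $\sigma$, and sum to one. Define

$$G=N\exp\Big(-\sum_{j\le n}u_j\int_EL_{g,\theta}\,d\nu_j\Big).$$

The exponent lies in $e^{-\lambda d}H^\infty$, so $G\in\mathcal G$. Almost everywhere on the axis where $N\ne0$,

$$\ln|G|=\sum_{j\le n}u_j\int_E\ln\big|1+T^{-1}-ge^{-i\omega\theta}\big|^{-1}d\nu_j\ \le\ \sum_{j\le n}u_jv_j=:v.$$

By (14), $e^{-v}$ is a weight bounded by $\rho$. Lemma 2 gives $\|W_{e^{-v}}\Phi\|_d\le1$.

As $\tau_0\to\infty$, the functions $u_j$ converge to $\mathbf 1_{\Omega_j}$ boundedly and locally in measure. Hence $v\to\min_{j\le n}v_j$ in $L^1_P$. Now let $n\to\infty$ and use (15). Along a diagonal sequence, the outer functions converge to $W_\rho$ pointwise and boundedly in the half-plane. The corresponding operators converge weakly, so $\gamma[\rho]=\|W_\rho\Phi\|_d\le1$. ∎

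## 4. An Example: Profile Feedback and Output Feedback

Take $f=0$ and $c(s)=\bar c(1-s)$ with $\bar c>0$. The simulations in [11] use this recycle coefficient with $\bar c=20$; we set $f=0$ to obtain closed forms. Then $R=1$ and $b(t)=\bar c\,t$ on $[0,1]$, so

$$\hat b(\lambda)=\bar c\,\frac{1-(1+\lambda)e^{-\lambda}}{\lambda^2}.$$

### 4.1. Profile feedback

Here $\mathcal V=\bar cV^2$, where $V$ is integration on $L^2(0,1)$. It is classical that $\|V\|=2/\pi$ and $\|V^2\|=\beta_*^{-2}$, where $\beta_*=1.8751\ldots$ is the first positive root of $\cos\beta\cosh\beta=-1$. The threshold for delay-independent control is therefore

$$\bar c=\beta_*^2=3.516\ldots$$

The function $2W_{k_\delta}/(\delta\lambda)$ is outer, has modulus at most one, and tends pointwise to $1$ as $\delta\to0$. Also, $\lambda\hat b$ acts on $L^2(0,1)$ as $\bar cV$. Hence $\gamma(\delta)\le\bar c\delta/\pi$, and the ratio of the two sides tends to one as $\delta\to0$. It follows that

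$$\delta^*\ge\pi/\bar c,\qquad \bar c\,\delta^*\to\pi\quad(\bar c\to\infty).$$

For $\bar c=20$, $\delta=0.15$ and any $\tau_0\ge3$, we have $\gamma(\delta)<0.955$ and $1-\varepsilon>0.972$. By Theorem 2, one controller tolerates every delay error up to $0.15$.

The backstepping law (5) has $N=\hat b$, and $|\hat b(i\pi)|=20\sqrt{4+\pi^2}/\pi^2>7.54$. At $\delta=0.043$ we have $2k_\delta(\pi)>0.134$, so $2\|k_\delta N\|>1$. By Proposition 1, backstepping is destabilized by an error of at most $0.043$ for all large $\tau_0$.

### 4.2. Output feedback

The zeros of $\hat b$ are the nonzero roots of $e^\lambda=1+\lambda$. None is real, and a root $u+iv$ satisfies $e^u=v/\sin v>1$. All zeros thus lie in the right half-plane. The outer factor of $\hat b$ is $e^{-\lambda}\hat b(-\lambda)$, whose kernel is $\bar c(1-t)$ on $[0,1]$.

Testing $\mathcal V$ on $\mathbf 1_{[0,1]}$ gives $\|\mathcal V\|\ge\bar c\sqrt{2/15}$ for every $h\ge0$. For $2.74\le\bar c\le3.51$, profile feedback therefore needs no knowledge of the recycle delay. In the same range, every LTI output feedback must know it to within a bounded error, even when the sensor has no delay.

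## 5. Conclusion

One compact operator, built from the backstepping kernels, determines how well an LTI controller must know the recycle delay. Its norm gives the threshold for delay-independent control, and a weighted norm gives the optimal tolerance up to $O(\tau_0^{-2})$. The weight is a logarithmic capacity, and the same rule covers connected sets of recycle gains and delays.

The results leave undecided the band $1-\varepsilon\le\gamma(\delta)\le1/(1-\varepsilon)$ in Theorem 2, the case $\gamma[\rho]=1$ in Theorem 4, and the optimal tolerance for $\tau_0\le d$. The impossibility statements concern LTI controllers and do not restrict adaptive or time-varying feedback.

## Appendix. Calculation of the Transformed Equation

Integrating (3) along the lines $q-s=\text{const}$, from either $q=1$ or $s=0$, gives an integral equation. The $n$-th term of its successive approximation series is bounded by $\|f\|^{n+1}(q-s)^n/n!$, and the differentiated series converges in the same way. This yields $K^c,K^o\in C^1(\mathcal T_1)$.

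Substituting (1) and integrating by parts gives

$$(\partial_t+\partial_s)\int_s^1Kx\,dq=-K(s,1)Y+\xi\int_s^1Kc\,dq+\int_s^1\Big[K_s+K_q+\int_s^qK(s,r)f(r,q)\,dr\Big]x\,dq.$$

By (3), the bracket equals $f(s,q)$. Subtracting this identity from (1) gives (4).
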